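# On the penalty parameter in the quartic reformulation of the extended linear complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani and Martínez associated with the extended linear complementarity problem (XLCP) a quartic minimization problem with simple bounds and a penalty parameter. If the XLCP is feasible and has the extended row-sufficiency property, all stationary points are solutions, whatever the parameter. We drop row sufficiency and study the set of parameters for which some stationary point is not a solution. For a feasible XLCP this set is a finite union of intervals, closed in $(0,\infty)$. Every such set occurs, even for a solvable standard problem whose matrix is nonnegative, triangular and column sufficient. For feasible nondegenerate problems with $n\ge3$ complementary pairs and any number of equations, the largest possible number of intervals lies between $4^n/32$ and $13n^24^n$. For feasible problems with rational data, deciding whether some parameter lies outside the set is $\Sigma_2^p$-complete.

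*AMS classification:* 90C33; 90C30; 90C60

*Keywords:* Complementarity; Box constrained minimization; Penalty parameter

## 1. Introduction

The extended linear complementarity problem of Mangasarian and Pang [1] has as data two matrices $M,N\in\mathbb R^{m\times n}$ and a polyhedron $\mathcal C\subset\mathbb R^m$. One looks for $x,y\in\mathbb R^n$ with
$$Mx-Ny\in\mathcal C,\qquad \langle x,y\rangle=0,\qquad x,y\ge0. \tag{1}$$
The problem is *feasible* if its linear constraints can be satisfied. We call it *standard* if $N=I$ and $\mathcal C=\{q\}$.

Extending Ref. [2], Andreani and Martínez [3] proposed two bound-constrained reformulations of Eq. (1), one for an implicit and one for a parametric description of $\mathcal C$. After free variables are split into differences of nonnegative ones, which does not affect stationarity, both have the form
$$\text{minimize }\ f_\rho(w)=\langle x,y\rangle^2+\rho\|Bw-q\|^2\quad\text{subject to }\ w=(x,y,z)\ge0. \tag{2}$$
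Here $z$ collects the auxiliary variables that describe $\mathcal C$. If $\mathcal C=\{q\}$, we take $w=(x,y)$ and $B=[M,-N]$.

It is proved in Ref. [3] that every stationary point of Eq. (2) solves a feasible XLCP having Gowda's extended row-sufficiency property [4]. A remark there points out that this holds for every $\rho>0$. Conditions of the same kind for other merit functions appear in Refs. [5,6]. The converse theorem of Ref. [3] concerns all translates of $\mathcal C$ at once, so it does not describe an individual problem.

This leaves a natural question. *Given one feasible XLCP, for which values of $\rho$ are all stationary points of Eq. (2) solutions?* Experience with exact penalty functions [7] suggests that the good values are those above a threshold. We know of no earlier study of this set.

We will prove that the bad values always form a closed finite union of intervals (Theorem 2.1) and that there is no other restriction (Theorem 2.4). The examples can be taken standard, with a column sufficient matrix $M$ such that $M+\epsilon I$ is a $P$-matrix for all $\epsilon>0$. They therefore lie on the boundary of the class covered by Ref. [3]. For nondegenerate problems with $\mathcal C=\{q\}$, we determine the largest number of intervals up to a factor $O(n^2)$ (Theorem 2.5). Finally, deciding whether a good value exists is $\Sigma_2^p$-complete (Theorem 2.6).

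The closest results that we know concern other parametric problems. Solution paths with exponentially many pieces were found by Murty [8] for linear programming and by Mairal and Yu [9] for the Lasso. Kleinert et al. [10] proved hardness results for the choice of a big-$M$ constant in bilevel programming. Our lower bound uses the familiar representation of the iterated tent map by positive parts; see, for example, Ref. [11].

## 2. Main results

We write $x\circ y$ for the componentwise product and $a^+=\max\{a,0\}$. Single points count as intervals. A square matrix $M$ is *column sufficient* if $x\circ Mx\le0$ implies $x\circ Mx=0$ [12].

**Definition 2.1.** The *failure set* $\mathcal F$ of a feasible XLCP, written in the form (2), is the set of $\rho>0$ for which Eq. (2) has a stationary point that does not solve Eq. (1).

Put $g(w)=\langle x,y\rangle=\frac12\langle Qw,w\rangle$, with $Q$ symmetric, and
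$$\Phi_t(w)=t\,g(w)+\tfrac12\|Bw-q\|^2 .$$
Let $K(t)$ be the set of stationary points of $\Phi_t$ on the orthant. It is the union, over the index sets $S$, of the polyhedra
$$K_S(t)=\{w\ge0\mid \nabla\Phi_t(w)\ge0,\ \ w_j=0\ (j\notin S),\ \ \partial_j\Phi_t(w)=0\ (j\in S)\}.$$

A point $w$ is stationary for Eq. (2) exactly when $w\in K(g(w)/\rho)$. If also $g(w)=0$, then $w$ minimizes the convex function $\|Bw-q\|^2$ on the orthant, so it is a solution by feasibility. Hence
$$\mathcal F=\{g(w)/t\mid t>0,\ w\in K(t),\ g(w)>0\}. \tag{3}$$
We denote by $\mathcal T$ the set of values of $t$ that occur in Eq. (3). Since
$$f_\rho=2\rho\,\Phi_t+(g-\rho t)^2-\rho^2t^2, \tag{4}$$
a local minimizer $w$ of $\Phi_t$ with $g(w)=\rho t$ is also a local minimizer of Eq. (2).

Two more identities will be needed. For $w\in K(t)$, the equation $\langle\nabla\Phi_t(w),w\rangle=0$ reads $2tg(w)+\|Bw-q/2\|^2=\|q\|^2/4$. Thus, if $g(w)=\rho t$,
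$$\|Bw\|\le\|q\|,\qquad\|Bw-q\|\le\|q\|,\qquad 8\rho t^2\le\|q\|^2. \tag{5}$$
If $\bar w\ge0$ and $B\bar w=q$, then for every $w$,
$$\langle\nabla\Phi_t(w),w-\bar w\rangle=t\big(2g(w)-\langle y,\bar x\rangle-\langle x,\bar y\rangle\big)+\|Bw-q\|^2 . \tag{6}$$
The left-hand side is nonpositive when $w\in K(t)$.

**Theorem 2.1.** *The failure set of a feasible XLCP is a finite union of intervals and is closed in $(0,\infty)$.*

**Proof.** By Eq. (3) and the Tarski–Seidenberg theorem [13], $\mathcal F$ is semialgebraic, hence a finite union of intervals. Closedness needs an argument, because stationary points may go to infinity.

Fix $S$, let $L$ be the space of vectors supported in $S$, and put
$$L'=\{v\in L\mid\langle Qv,d\rangle=0\text{ for all }d\in L\cap\ker B\}.$$
Then $K_S(t)\subset L'$ for all $t>0$. If $v,v'\in L'$ and $Bv=Bv'$, then
$$g(v)-g(v')=\tfrac12\langle Q(v+v'),v-v'\rangle=0.$$
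So on $L'$ the form $g$ is a quadratic function of $Bv$, and there is $C>0$ with
$$|g(v)|\le C\|Bv\|^2\qquad(v\in L'). \tag{7}$$

Let $w\in K_S(t)$, $w'\in K_S(t')$ and $d=w'-w$. Expanding $\Phi_t$ about $w$ and $\Phi_{t'}$ about $w'$, and adding, we get
$$(t-t')\big(g(w')-g(w)\big)=\|Bd\|^2+(t+t')g(d).$$
By Eq. (7),
$$g(w')\ge g(w)\quad\text{whenever}\quad0<t'<t\le1/(2C). \tag{8}$$

Now let $\rho_k\in\mathcal F$ converge to $\rho>0$, and choose $w_k\in K(t_k)$ with $g(w_k)=\rho_kt_k>0$. By Eq. (5), we may pass to a subsequence with $t_k\to t$ and $w_k\in K_S(t_k)$ for one set $S$. If $t=0$, the positive numbers $g(w_k)$ tend to zero, contrary to Eq. (8). So $t>0$.

Put $\mu_k=\nabla\Phi_{t_k}(w_k)/t_k$. The vectors
$$(Bw_k,\ Qw_k-\mu_k)=\big(Bw_k,\ -B^T(Bw_k-q)/t_k\big)$$
are bounded. By Carathéodory's theorem for cones, they equal $(Bw_k',Qw_k'-\mu_k')$ for bounded nonnegative vectors $w_k'$ and $\mu_k'$, supported in $S$ and in its complement respectively. Then $w_k'\in K_S(t_k)$, and $g(w_k')=g(w_k)$ because $Bw_k'=Bw_k$. A limit point $w$ of $w_k'$ satisfies $w\in K(t)$ and $g(w)=\rho t$. Hence $\rho\in\mathcal F$. $\square$

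A limiting argument of the usual kind shows what survives of the rule that large parameters are safe.

**Proposition 2.2.** *Consider a feasible XLCP with $\mathcal C=\{q\}$. Assume that $w\ge0$, $Bw=0$ and $g(w)=0$ imply $w=0$. If every stationary point of the bilinear program $\min\{g(w)\mid Bw=q,\ w\ge0\}$ is a solution, then $\mathcal F$ is bounded.*

**Proof.** Suppose that $w_k\in K_S(t_k)$ and $g(w_k)/t_k\to\infty$. By Eqs. (5) and (7), $t_k\to0$, while $Bw_k$ and $g(w_k)$ are bounded. The first assumption then makes $w_k$ bounded, so we may suppose that $w_k\to\bar w$.

We have $\bar w\in K(0)$, so $B\bar w=q$. Each $Qw_k$ belongs to the closed cone
$$\operatorname{range}B^T+\{\mu\ge0\mid\mu_S=0\}.$$
Hence $\bar w$ is stationary for the bilinear program, and $g(\bar w)=0$. For large $k$ we have $\bar w\le\frac32w_k$. Since $\bar w$ is complementary, the right-hand side of Eq. (6) at $w_k$ is at least $t_kg(w_k)/2>0$, a contradiction. $\square$

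**Remark.** The first assumption cannot be omitted. For the equations $y_2=1$, $x_1+y_2=1$, $y_1+y_2=1$, the bilinear program minimizes $x_2$ over $x_2\ge0$. However, the point with $x_1=y_1=1/(1+t)$, $y_2=0$ and $x_2$ large belongs to $K(t)$. So $\mathcal F=(0,\infty)$.

The converse of Theorem 2.1 rests on the standard problem with data
$$M=\begin{pmatrix}1&0&0&0\\ \beta&\gamma&0&0\\1&1&-\sigma&0\\0&\delta&0&-\sigma\end{pmatrix},\qquad q=\begin{pmatrix}0\\ \gamma\\1\\ \delta\end{pmatrix}, \tag{9}$$
where $\beta,\gamma>0$ and $\delta,\sigma\ge0$. It has the solution $\bar x=e_2$, $\bar y=0$, which is unique if $\sigma>0$. If $\sigma=0$, then $x\circ Mx\le0$ forces $x_1=x_2=0$, so $M$ is column sufficient. Define
$$D(t)=2-\big((1-t)^+\big)^2,\qquad h(t)=\frac{1-t}{t\,D(t)^2}.$$
The function $h$ has negative derivative on $(0,1)$ and maps this interval onto $(0,\infty)$.

**Lemma 2.3.** *The following statements hold for Eq. (9), with any $\sigma\ge0$.*

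(a) *If $(\beta,\gamma,\delta)=(\frac{727}8+\varepsilon,46,2)$ and $\varepsilon\ge0$ is small, then $\mathcal T=[t_-,t_+]$ with $t_\pm=\frac14\pm\sqrt{\varepsilon/210}+O(\varepsilon)$, and $\mathcal F=[h(t_+),h(t_-)]$.*

(b) *If $(\beta,\gamma,\delta)=(12,6,0)$, then $\mathcal T=(0,\frac12]$ and $\mathcal F=[a_\infty,\infty)$ for some $a_\infty>0$.*

(c) *If $(\beta,\gamma,\delta)=(12,4,1)$, then $\mathcal T=[\frac12,\infty)$ and $\mathcal F=(0,a_0]$ for some finite $a_0>0$.*

*In each case, if $t<1$ is interior to $\mathcal T$, then $\Phi_t$ has a local minimizer on the orthant with $g/t=h(t)$.*

**Proof.** Write $u=1-x_2$. Up to sign, the residuals are
$$r_1=y_1-x_1,\quad r_2=y_2-\beta x_1+\gamma u,\quad r_3=y_3+\sigma x_3+u-x_1,\quad r_4=y_4+\sigma x_4+\delta u.$$

Let $w\in K(t)$ with $g(w)>0$. Eq. (6) gives $y_2\ge2g(w)$, so $y_2>0$ and $x_2\le\frac12$. Stationarity in $y_2$ gives $r_2=-tx_2\le0$, which forces $x_1>0$. Stationarity in $y_1$ and $x_1$ then gives
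$$y_1=(1-t)^+x_1,\qquad r_3=(D-1)x_1+\beta tx_2>0 .$$
For $i=3,4$, the inequality $r_i>0$ and stationarity in $y_i,x_i$ imply $y_i=\sigma x_i=0$. If $r_4\le0$, the same conclusion follows from the formula for $r_4$. Therefore
$$x_1=\frac{u-\beta tx_2}{D},\qquad y_1=(1-t)^+x_1,\qquad y_2=\beta x_1-\gamma u-tx_2. \tag{10}$$
Substitution in $\partial\Phi_t/\partial x_2=ty_2-\gamma r_2-r_3-\delta r_4$ yields
$$\frac{\partial\Phi_t}{\partial x_2}=(1-2x_2)\psi-x_2\nu,$$
where
$$\psi=\frac{1+\beta t}{D}-\gamma t-1-\delta^2,\qquad\nu=\frac{\beta^2t^2-1}{D}+1+t^2+\delta^2>0.$$
It follows that
$$\psi(t)\ge0\qquad\text{and}\qquad x_2\in\Big\{0,\ \frac{\psi}{2\psi+\nu}\Big\}. \tag{11}$$

Conversely, assume Eq. (11), define $x_1,y_1,y_2$ by Eq. (10), and set the last two pairs to zero. The identity (6) becomes
$$t\,y_2(1-2x_2)=2t(1-t)^+x_1^2+\|r\|^2+u\,\frac{\partial\Phi_t}{\partial x_2}.$$
Since $x_2<\frac12$, we get $y_2\ge0$. Then $\beta x_1=y_2+\gamma u+tx_2>0$, so $r_3>0$, and the identity gives $y_2>0$. Also $r_4\ge0$. Thus $w\in K(t)$.

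Consequently, $\mathcal F$ is the set of positive values of $g/t$ on the two continuous branches (11). These branches meet where $\psi=0$.

On the branch $x_2=0$ with $t<1$, we have $g/t=h(t)$. If also $\psi>0$, this point is a local minimizer of $\Phi_t$. Indeed, near it, setting the last two pairs to zero does not increase $\Phi_t$. The derivative in $x_2$ is positive, and the Hessian in $(x_1,y_1,y_2)$ is the positive definite form
$$(y_2-\beta x_1)^2+\big(y_1-(1-t)x_1\big)^2+Dx_1^2.$$

Direct computation gives the following expressions for $D\psi$.

| Case | $0<t\le1$ | $t\ge1$ |
|---|---|---|
| (a) | $\varepsilon t-(t-\frac14)^2(64-46t)$ | $(\varepsilon-\frac98)t-9$ |
| (b) | $t(1-2t)(4-3t)$ | $-1$ |
| (c) | $(2t-1)(2t^2-2t+1)$ | $4t-3$ |

The stated sets $\mathcal T$ follow.

In case (a) with $\varepsilon=0$, both branches reduce to one point. For small $\varepsilon>0$, the second branch has $x_2=O(\varepsilon)$ and $dx_2/dt=O(\sqrt\varepsilon)$. Along it, the derivative of $g/t$ is $h'(\frac14)+O(\sqrt\varepsilon)<0$. So $g/t$ decreases on both branches, with the same end values, and this gives $\mathcal F$.

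In cases (b) and (c), the branches meet at $t=\frac12$, so the values of $g/t$ form an interval. In case (b) this interval is unbounded. It is bounded away from zero because $x_1\ge\gamma u/\beta\ge\frac14$ and $t\le\frac12$. In case (c) it contains zero and is bounded, by Eq. (5). Theorem 2.1 supplies the endpoints. $\square$

For example, in case (a) with $\varepsilon=0$, the reformulation fails for $\rho=h(\frac14)=768/529$ and for no other value.

**Theorem 2.4.** *Let $Z\subset(0,\infty)$ be a finite union of intervals, closed in $(0,\infty)$. There is a solvable standard problem with $\mathcal F=Z$ such that, for every $\rho$ in the interior of $Z$, Eq. (2) has a local minimizer that is not a solution. In addition, either one of the following may be required:*

(i) *$M$ is nonnegative, triangular and column sufficient;*

(ii) *$M$ is triangular, the solution is unique, and the level sets of Eq. (2) are bounded.*

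**Proof.** We use two operations on standard problems.

First, replace $(M,q)$ by $(\tau M,\tau\lambda q)$, with $\tau,\lambda>0$. The substitution $(x,y)\mapsto(\lambda x,\lambda\tau y)$ shows that
$$\mathcal T\ \text{ becomes }\ \tau\mathcal T,\qquad\mathcal F\ \text{ becomes }\ \lambda^2\mathcal F. \tag{12}$$

Second, form a direct sum of solvable problems. Then $K(t)$ is the product of the sets $K(t)$ of the blocks, and the values of $g$ add. A solution of a block minimizes its $\Phi_t$ for all $t$. Hence, if the blocks have pairwise disjoint sets $\mathcal T$, the failure set of the sum is the union of their failure sets. By Eq. (4), the local minimizers in Lemma 2.3, completed by solutions of the other blocks, are local minimizers of Eq. (2).

If $Z$ is empty, take $M=1$ and $q=0$. Otherwise treat its components as follows.

- A single point is the failure set of a scaled block (a) with $\varepsilon=0$.
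- For $[a,b]$ with $a<b$, choose $\varepsilon>0$ so small that $h(t_-)/h(t_+)\le b/a$. Finitely many scaled blocks (a) then have failure sets whose union is $[a,b]$ and whose interiors cover $(a,b)$.
- The set $[a,\infty)$ is the failure set of a scaled block (b). This block provides local minimizers for all $\rho$ above some $b>a$. Add the blocks for $[a,2b]$.
- The set $(0,b]$ is treated in the same way with a block (c).
- The set $(0,\infty)$ is the union of $(0,2]$ and $[1,\infty)$.

At most one block (b) and one block (c) are used, and all other blocks have compact $\mathcal T$. By Eq. (12), the sets $\mathcal T$ can be made disjoint without changing the failure sets. The direct sum then has the stated properties.

Taking $\sigma=0$ gives (i). Taking $\sigma=1$ gives a unique solution and a matrix with no zero principal minor. Then $Mx=y$ and $x\circ y=0$ force $x=y=0$, so the level sets are bounded. $\square$

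We now count the intervals. Call the pair $\{M,N\}$ *nondegenerate* if $Mx=Ny$ and $x\circ y=0$ imply $x=y=0$. For a standard problem this means that no principal minor of $M$ vanishes.

**Theorem 2.5.** *Consider feasible problems with $n$ complementary pairs, $\mathcal C=\{q\}$ and $\{M,N\}$ nondegenerate. Their failure sets have at most $13n^24^n$ components. For every $n\ge3$, some problem of this kind, with $m=2n-1$ and a unique solution, has a failure set with at least $4^n/32$ components.*

**Proof.** *Upper bound.* Fix one of the $4^n$ index sets $S$, and let
$$\Delta(t)=\det(B^TB+tQ)_{SS}.$$
This polynomial does not vanish at $t=\sqrt{-1}$. Indeed, a complex null vector $v$, extended by zeros, would satisfy $Bv=0$ and then $(Qv)_S=0$. Its real and imaginary parts would be complementary vectors in $\ker B$, hence zero.

If $\Delta(t)\ne0$, the equations defining $K_S(t)$ have a unique solution. Its entries in $S$, and the entries of its gradient outside $S$, are quotients by $\Delta$ of polynomials of degree at most $2n$. The roots of $\Delta$ and of the nonzero numerators cut $(0,\infty)$ into at most
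$$4n(2n+1)+1\le13n^2$$
points and open intervals.

On each open interval all these signs are constant, so the contribution to Eq. (3) is an interval or is empty. At a cut point, the set $\{w\in K_S(t)\mid g(w)>0\}$ is convex, because $w\ge0$. Its contribution is again an interval or is empty. This proves the upper bound.

*Construction.* Put $k=2n-4$ and $u=1-x_2$. For a small $\theta>0$, write the variables $x_3,y_3,\dots,x_n,y_n$ as $\theta^3v_1,\dots,\theta^3v_k$. Define
$$s_0=40x_1-37u,\qquad s_j=u+2s_{j-1}-4v_j,\qquad W=\frac12\sum_{j=1}^k\eta^{2j}(v_j-s_{j-1})^2.$$
For $\eta>0$, the function $W$ is strongly convex in $v$. Its minimizer $v^\circ(x_1,u)$ over $v\ge0$ depends Lipschitz continuously on $(x_1,u)$.

If $u=1$ and $v_j=s_{j-1}^+$ for all $j$, then $s_k=\Lambda^k(s_0)$, where $\Lambda(s)=1-2|s|$ is the tent map. For $u=1$ and $|s_0|\le1$, the optimality conditions for $v^\circ$ read
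$$v^\circ_j=\big(s_{j-1}+O(\eta^2(1+\|v^\circ\|))\big)^+.$$
Induction on $j$ shows that, as $\eta\to0$, the vector $v^\circ$ stays bounded and converges uniformly to the solution of the exact recursion. Fix $\eta$ so that
$$|s_k-\Lambda^k(s_0)|\le\tfrac12\qquad\text{for }u=1,\ |s_0|\le1,\ v=v^\circ. \tag{13}$$
All later constants may depend on $n$ and $\eta$, but not on $\theta$.

Take the problem whose residuals are
$$x_1-u,\qquad y_1-u,\qquad r_0=y_2-x_1-y_1-\theta^3s_k,\qquad\theta^2\eta^j(v_j-s_{j-1})\quad(1\le j\le k).$$
When they vanish, all variables other than $x_2$ are multiples of $u$, and $x_1y_1=u^2$. So the pair is nondegenerate, and the only solution is $\bar x=e_2$, $\bar y=0$. For small $\theta$ we have $\|q\|^2\le3$.

*Stationary points.* Let $w\in K(t)$ and $\rho=g(w)/t\in[6,18]$. By Eq. (5), $t\le\frac14$ and $x_1,y_1\le3$. By Eq. (6), $y_2>0$ and $x_2\le\frac12$. Hence $r_0=-tx_2$.

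After division by $\theta^4$, stationarity in $v$ says that $v$ minimizes $W+\langle p,\cdot\rangle$ on the orthant, for a vector $p=O(\theta^2\|v\|+x_2/\theta)$. Strong convexity gives
$$\|v\|=O(1+x_2/\theta),\qquad\|v-v^\circ\|=O(\theta^2+x_2/\theta). \tag{14}$$
Let $E$ denote any quantity that is $O(\theta^4+\theta^3x_2)$. Then
$$\frac{\partial\Phi_t}{\partial x_1}=x_1+ty_1-(u-tx_2)+E,\qquad\frac{\partial\Phi_t}{\partial y_1}=y_1+tx_1-(u-tx_2).$$
The conditions on $(x_1,y_1)$ form a positive definite complementarity problem of order two, with $u-tx_2\ge\frac38$. Its unique solution satisfies
$$x_1,\ y_1=\frac{u-tx_2}{1+t}+E\ \ge\ \frac14. \tag{15}$$
In particular, $t\ge g(w)/18\ge1/288$. Using Eq. (15) and $r_0=-tx_2$, we obtain
$$\frac{\partial\Phi_t}{\partial x_2}=ty_2+x_1+y_1-2u+E=t\big(\theta^3s_k-(2+t)x_2\big)+E. \tag{16}$$

This derivative is nonnegative, and $\theta^3s_k=O(\theta^3+\theta^2x_2)$ by Eq. (14). Thus $x_2=O(\theta^3)$. With $h_0(t)=1/(t(1+t)^2)$, Eqs. (14)–(16) now give
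$$s_k\ge-O(\theta),\quad v=v^\circ+O(\theta^2),\quad x_1=\frac1{1+t}+O(\theta^3),\quad\rho=h_0(t)+O(\theta^3). \tag{17}$$

*Alternation.* For $0\le i\le2^k$, define $t_i\in[\frac1{19},\frac19]$ by
$$\frac{40}{1+t_i}-37=-1+\frac{2i}{2^k}.$$
The value of $\Lambda^k$ at this number is $(-1)^{i+1}$. The numbers $h_0(t_i)$ increase with $i$ and lie in $(6,18)$.

Let $i$ be even. If $h_0(t_i)\in\mathcal F$ for arbitrarily small $\theta$, then Eq. (17) forces $t\to t_i$. By Eq. (13), $s_k\le-\frac12+o(1)$, which contradicts Eq. (17). So $h_0(t_i)\notin\mathcal F$ for small $\theta$.

Let $i$ be odd. Put $t=t_i$ and $x_2=0$, minimize the coercive function $\Phi_t-\frac12r_0^2$ over $x_1,y_1,v\ge0$, and define $y_2$ by $r_0=0$. Comparison with the origin bounds $x_1$ and $y_1$, so Eqs. (14)–(16) hold with $x_2=0$. They give $y_2>0$, $s_k\ge\frac12-o(1)$ and $\partial\Phi_t/\partial x_2>0$. This point belongs to $K(t_i)$, so $\mathcal F$ contains a number $h_0(t_i)+o(1)$.

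For small $\theta$, the set $\mathcal F$ therefore has at least $2^{k-1}=4^n/32$ components. $\square$

The last result uses the problem *Subset-Sum-Interval*. Given positive integers $a_1,\dots,a_k$ and $R\le R'$, it asks whether some integer in $[R,R']$ is not the sum of a subfamily of the $a_j$. Eggermont and Woeginger [14] proved that this problem is $\Sigma_2^p$-complete; see also Ref. [15].

**Theorem 2.6.** *For feasible problems (2) with rational data, deciding whether there exists $\rho>0$ such that every stationary point is a solution is $\Sigma_2^p$-complete. It remains so for solvable standard problems satisfying (i), or satisfying (ii), of Theorem 2.4.*

**Proof.** *Membership.* Fix $S$ and $t>0$ with $K_S(t)\neq\emptyset$. By Eq. (5), the quadratic $g$ is bounded on this polyhedron. By the Frank–Wolfe theorem, it attains its minimum and its maximum there.

We argue as in the proof that quadratic programming is in NP [16]. With the active set fixed, the optimality conditions for either extremum form a linear system in $w$ and the multipliers, with coefficients affine in $t$. The function $g$ is constant on the solutions of this system, since its gradients at two solutions are both orthogonal to their difference. One solution is given by Cramer's rule. Hence each extremum is attained at the value at $t$ of a vector of rational functions whose degrees and coefficient lengths are polynomial in the input size.

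By convexity of $K_S(t)$, it follows that a positive $\rho$ belongs to $\mathcal F$ if and only if there are a set $S$ and two such vectors $w^1,w^2$ with
$$\exists\,t>0:\quad w^1(t),w^2(t)\in K_S(t),\qquad g(w^1(t))\le\rho t\le g(w^2(t)). \tag{18}$$
Quantifier elimination in a fixed number of real variables takes polynomial time [13]. So, for rational $\rho$, membership in $\mathcal F$ is in NP.

Moreover, each boundary point of $\mathcal F$ is a boundary point of one of the finitely many sets (18). It is therefore a root of a nonzero integer polynomial of polynomial size. The complement of $\mathcal F$ is open by Theorem 2.1. If it is nonempty, the bounds on the size and separation of roots [13] show that it contains a rational number of polynomial length. This proves membership in $\Sigma_2^p$.

*Hardness.* Given an instance of Subset-Sum-Interval, put $A=2+\sum_ja_j$. We measure $\rho$ in units of $h(\frac14)$. By Lemma 2.3(a), we can compute $\varepsilon=4^{-\ell}$ and an integer $L$, with $\ell,L=O(\log A)$, such that block (a) has $\mathcal T\subset(\frac15,\frac13)$ and its failure set $I$ satisfies
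$$[1,\ 1+2\cdot4^{-L}]\subset I\subset\Big[1-\frac1{16A},\ 1+\frac1{16A}\Big]. \tag{19}$$

Form a list of weights, each the square of a rational number. It contains one weight in $[a_j-\frac1{8k},a_j]$ for every $j$. It also contains three copies of each of $4^{-1},\dots,4^{-L}$, and one further copy of $\frac14$. The subset sums of these additional weights are all the multiples of $4^{-L}$ in $[0,\frac54)$.

For each weight $\lambda^2$, take block (a) scaled as in Eq. (12) with $\tau=1$. The failure set of the direct sum is
$$\mathcal F_1=\bigcup_b\,bI,$$
where $b$ runs over the positive subset sums of the list. Indeed, $bI$ is obtained by placing the selected blocks at corresponding points of the first branch, and the others at solutions. Convexity of $I$ gives the reverse inclusion.

Let $\alpha$ range over the subset sums of $a_1,\dots,a_k$. By Eq. (19),
$$\bigcup_{\alpha\ge1}[\alpha,\alpha+1]\ \subset\ \mathcal F_1\ \subset\ \bigcup_{\alpha\ge0}\Big[\alpha-\frac3{16},\ \alpha+\frac{21}{16}\Big]. \tag{20}$$

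Finally, add a block (c) with $\tau=1$ and a block (b) with $\tau=\frac14$. Scale them so that their failure sets are $(0,c]$ and $[c',\infty)$, where
$$c\in[R,R+\tfrac14],\qquad c'\in[R'+\tfrac34,R'+1].$$
The numbers $a_0$ and $a_\infty$ of Lemma 2.3 are fixed algebraic numbers, so suitable rational scale factors can be computed in polynomial time. The sets $\mathcal T$ of the three parts are disjoint, and therefore
$$\mathcal F=(0,c]\cup\mathcal F_1\cup[c',\infty).$$

If every integer in $[R,R']$ is a subset sum, Eq. (20) gives $\mathcal F=(0,\infty)$. If an integer $\alpha_0\in[R,R']$ is not, then $\alpha_0+\frac12\notin\mathcal F$. Taking $\sigma=0$ or $\sigma=1$ in all blocks gives (i) or (ii). $\square$

## 3. Conclusions

For feasible problems with the extended row-sufficiency property, the penalty parameter has no effect on whether stationary points are solutions. This independence can be lost completely on the boundary of that class. Increasing $\rho$ can create and remove local minimizers that are not solutions, in any prescribed finite alternation. Unless the polynomial hierarchy collapses, deciding whether a safe parameter exists is harder than deciding whether the XLCP has a solution, which is a problem in NP.

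These are worst-case results. They do not say that a particular algorithm, from a particular starting point, will reach the unwanted stationary points. Under the assumptions of Proposition 2.2, all sufficiently large parameters are safe. The examples attaining the rate $4^n$ have $2n-1$ equations, and we have not determined the corresponding rate for standard problems.

## References

[1] O.L. Mangasarian, J.S. Pang, The extended linear complementarity problem, SIAM J. Matrix Anal. Appl. 16 (1995) 359–368.

[2] A. Friedlander, J.M. Martínez, S.A. Santos, Solution of linear complementarity problems using minimization with simple bounds, J. Global Optim. 6 (1995) 253–267.

[3] R. Andreani, J.M. Martínez, On the solution of the extended linear complementarity problem, Linear Algebra Appl. 281 (1998) 247–257.

[4] M.S. Gowda, On the extended linear complementarity problem, Math. Programming 72 (1996) 33–50.

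[5] M.V. Solodov, Some optimization reformulations of the extended linear complementarity problem, Comput. Optim. Appl. 13 (1999) 187–200.

[6] R. Andreani, J.J. Júdice, J.M. Martínez, J. Patrício, On the natural merit function for solving complementarity problems, Math. Programming 130 (2011) 211–223.

[7] G. Di Pillo, L. Grippo, Exact penalty functions in constrained optimization, SIAM J. Control Optim. 27 (1989) 1333–1360.

[8] K.G. Murty, Computational complexity of parametric linear programming, Math. Programming 19 (1980) 213–219.

[9] J. Mairal, B. Yu, Complexity analysis of the Lasso regularization path, in: Proceedings of the 29th International Conference on Machine Learning, 2012.

[10] T. Kleinert, M. Labbé, F. Plein, M. Schmidt, There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization, Oper. Res. 68 (2020) 1716–1721.

[11] M. Telgarsky, Benefits of depth in neural networks, in: Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1517–1539.

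[12] R.W. Cottle, J.S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989) 231–249.

[13] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

[14] C.E.J. Eggermont, G.J. Woeginger, Motion planning with pulley, rope, and baskets, Theory Comput. Syst. 53 (2013) 569–582.

[15] A. Caprara, M. Carvalho, A. Lodi, G.J. Woeginger, A study on the computational complexity of the bilevel knapsack problem, SIAM J. Optim. 24 (2014) 823–838.

[16] S.A. Vavasis, Quadratic programming is in NP, Inform. Process. Lett. 36 (1990) 73–77.
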